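# Constant-Factor Approximation to Fractional Vehicle Routing with Time Windows, with Consequences for Fleet Size and Deadline TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *vehicle routing problem with time windows* (VRPTW), every client has one time window, and we seek cheap routes that serve all clients on time. We consider metric travel times, identical capacitated vehicles, and route costs made up of a fixed charge and a multiple of the travel time. Our main result is a deterministic *polynomial-time constant-factor approximation for the set-covering LP* of this problem, with no restriction on the windows. The pricing problem of this LP contains orienteering with time windows, which has no constant-factor approximation unless P = NP. So the result cannot come from approximate pricing.

The same algorithm has two further consequences. First, VRPTW has an $O(\log n)$-approximation. For fleet size, earlier work gives $O(\log^{3/2}n/\sqrt{\log\log n})$. Second, orienteering with time windows has a polynomial-time $O(W/\mathsf{opt})$-approximation, where $W$ is the total reward. In particular, this problem and deadline TSP have polynomial-time constant-factor approximations *on instances where one vehicle can collect a constant fraction of the total reward*.

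All results are reductions to point-to-point orienteering. For symmetric travel times they rely on classical algorithms. For asymmetric ones they rely on a recent preprint of Zhao and Xiao.

**Keywords and phrases** Approximation algorithms, Vehicle routing, Time windows, Column generation, Deadline TSP

## 1 Introduction

Time windows lead to two basic routing questions. In *orienteering with time windows* (OTW), one vehicle collects as much reward as it can from clients served within their windows. *Deadline TSP* is the case where all windows open at time zero. In the *vehicle routing problem with time windows* (VRPTW), all clients must be served, and we minimize the number of vehicles or their travel time.

The two questions are linked by the *set-covering LP* of VRPTW, which has a variable for each feasible route. This LP underlies the column-generation methods used in practice [9], and finding a good column amounts to solving OTW. For fleet size, a $\gamma$-approximation for OTW gives a $\gamma$-approximation for the LP by approximate separation [5], and an $O(\gamma\log n)$-approximation for VRPTW by greedy covering.

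Friggstad and Swamy [12] gave a constant-factor approximation for deadline TSP in time $n^{O(\log n\Delta)}$, where $\Delta$ is the largest integer distance. They raised two questions: can the running time be made polynomial, and does the guarantee extend to time windows? Zhao and Xiao [18] recently gave an $O(\sqrt{\log n/\log\log n})$-approximation for OTW. They showed that this order is optimal unless NP ⊆ SUBEXP, and that a constant factor would imply P = NP. Hence better algorithms for general OTW cannot improve the bounds for VRPTW.

We show that this hardness disappears when most clients can be served, which is always the case in a covering problem.

**Our results.** Let $\alpha$ be the ratio of a deterministic polynomial-time algorithm for *point-to-point* (P2P) *orienteering* in the metric on the clients. One may take $\alpha=2+\epsilon$ in symmetric metrics [6], and $\alpha=O(1)$ in asymmetric metrics by [18, Theorem 1]. Throughout, each of the $n\ge 2$ clients has one window, travel times obey the triangle inequality, and waiting is free. The cost of a route is $F+\lambda\cdot(\text{travel time})$ for given $F,\lambda\ge0$. Let $\mathsf{LP}^*$ be the optimal value of the set-covering LP.

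▶ **Theorem 1.1.** *For VRPTW, with or without a vehicle capacity, we can compute in deterministic polynomial time:*

*(a) a feasible solution to the set-covering LP of cost $O(\alpha)\cdot\mathsf{LP}^*$;*

*(b) routes that serve all clients and have total cost $O(\alpha\log n)\cdot\mathsf{LP}^*$;*

*(c) for any nonnegative client rewards and any $\epsilon\in(0,\frac12]$, routes that collect a $(1-\epsilon)$-fraction of the total reward and have total cost $O(\alpha\log\frac1\epsilon)\cdot\mathsf{LP}^*$.*

For fleet size, the best earlier bounds that we know follow from [18]. They are $O(\sqrt{\log n/\log\log n})$ for the LP and $O(\log^{3/2}n/\sqrt{\log\log n})$ for the integral problem. Part (b) extends to arbitrary windows the $O(\log n)$ guarantee known for one common deadline [15].

▶ **Theorem 1.2.** *Given an OTW instance with total reward $W>0$ and optimal value $\mathsf{opt}$, we can compute in deterministic polynomial time a route of reward $\Omega\big(\mathsf{opt}^2/(\alpha W)\big)$.*

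Deciding whether one vehicle can serve all clients is NP-complete [17]. Theorem 1.2 says that when it can, we can serve a constant fraction of them, without violating any window. Thus both questions of [12] have positive answers on instances with $\mathsf{opt}=\Omega(W)$. For OTW, some dependence on $W/\mathsf{opt}$ is necessary unless P = NP [18].

We do not settle whether deadline TSP has a polynomial-time constant-factor approximation on *all* instances, and we prove no lower bound matching Theorem 1.1(b). Our constants are large and have not been optimized.

**Our techniques.** A good route can be assembled from pieces on which the windows impose no constraint, and each piece can be found by P2P orienteering. The difficulty is that a dynamic program which chains the pieces may count one client many times. In [12], this is avoided by guessing all the end-points of the pieces, which causes the super-polynomial running time.

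We allow the overcounting and remove its effect afterwards. The $2n$ space-time points at which a window opens or closes are called *anchors*. We require that a piece serving $h$ clients be followed by a gap in which the vehicle could pass through any one of $h$ anchors. Our structural lemma shows that this requirement loses only a constant factor.

We then compute many such chains. There are few anchors, so most pieces can be followed by an anchor that many chains share. At a shared anchor the vehicle may switch to any of these chains. Random switching makes its future nearly independent of its past, and this bounds the overcounting.

**Related work.** Blum et al. [3] gave the first constant-factor approximation for rooted orienteering in general metrics. Bansal et al. [2] obtained ratios $O(\log n)$ for deadline TSP and $O(\log^2 n)$ for OTW. Chekuri and Pál [8] obtained a logarithmic ratio for OTW in quasi-polynomial time. Constant ratios are known for a constant number of distinct windows [7] and for windows of equal length [10]. For fleet size with a common deadline $D$, Friggstad and Swamy [11] gave an $O(\log D/\log\log D)$-approximation. Bramel and Simchi-Levi [4] analyzed the set-covering LP on random instances.

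Several of our ingredients are standard. Cutting a route into pieces on which windows can be ignored is common to [2, 6, 12, 18]. Our second-moment calculation is in the style of Garg, Konjevod and Ravi [13]. Section 4 uses multiplicative weights [16] and tour partitioning [1, 14]. The new ingredients are the anchor requirement, the structural lemma, and the use of shared anchors to decorrelate the chains.

## 2 Preliminaries and notation

We are given a set $V$ of $n$ clients, a start depot $r$, and an end depot $r'$, possibly at the same location. Travel times $c_{uv}$ are nonnegative integers that satisfy $c_{vv}=0$ and the triangle inequality. They need not be symmetric. Client $v$ has an integer window $[R_v,D_v]$, and $B$ is an integer horizon.

A *route* is a nonempty sequence of distinct clients that a vehicle can visit in order, within their windows, leaving $r$ at time $0$ and reaching $r'$ by time $B$. We also view a route $P$ as a set of clients. Its length from $r$ to $r'$ is $c(P)$, and $\mathsf{cost}(P)=F+\lambda c(P)$. Deleting clients from a route preserves feasibility and does not increase its cost.

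A free end-point, as in deadline TSP, is modeled by setting $c_{vr'}=0$ and making all $c_{r'v}$ equal to the largest distance. We run orienteering only on clients, so this does not affect $\alpha$.

We assume that each client alone forms a route. Otherwise VRPTW is infeasible, and in OTW the client can be deleted. We trim the windows so that $R_v\ge c_{rv}$ and $D_v\le B-c_{vr'}$.

Capacities are ignored until Section 4.3. For $S\subseteq V$, define

$$\mathsf{lp}(S):=\min\Big\{\sum_P \mathsf{cost}(P)\,x_P:\ \sum_{P\ni v}x_P\ge1\ \ \forall v\in S,\quad x\ge0\Big\},$$

where $P$ ranges over routes. Without capacities, $\mathsf{LP}^*=\mathsf{lp}(V)$.

**Events.** An *event* is a pair $(u,s)$ consisting of a node and an integer time. Number the clients $1,\dots,n$ so that $u$ comes before $v$ whenever $c_{uv}=0<c_{vu}$. This is possible because the relation $c_{uv}=0$ is transitive. Give $r$ the number $0$ and $r'$ the number $n+1$. We write

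$$(u,s)\prec(v,t)\quad\text{if}\quad s+c_{uv}\le t\ \text{ and }\ (s,u)\text{ is lexicographically smaller than }(t,v).$$

This is a strict partial order. The second condition only breaks ties between simultaneous events. We write $a\preceq b$ if $a\prec b$ or $a=b$.

Let $\sigma=(r,0)$ and $\tau=(r',B)$. The *anchors* are the events $(v,R_v)$ and $(v,D_v)$ for $v\in V$. There are at most $2n$ of them, and each anchor $z$ satisfies $\sigma\prec z\prec\tau$.

We may assume that the visits of a route form a $\prec$-chain from $\sigma$ to $\tau$. To see this, take its earliest schedule, which is integral, and sort simultaneous visits by number. Sorting only permutes clients at mutual distance zero, so it preserves feasibility and length.

**P2P orienteering.** We use an algorithm $\mathcal A$ that receives clients $u,w$ (possibly equal), a set $N\subseteq V$, and a bound $L\ge c_{uw}$. It returns a $u$-$w$ walk of length at most $L$ that visits at least $1/\alpha$ times as many clients of $N$ as any such walk.

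## 3 Finding a route nearly as efficient as a fractional cover

All our results follow from the next theorem. The algorithm is not given the set $S$.

▶ **Theorem 3.1.** *Let $C=11616$. Algorithm 1 runs in deterministic polynomial time and returns a route $P$ such that, for every nonempty $S\subseteq V$,*

$$\frac{\mathsf{cost}(P)}{|P|}\le C\alpha\cdot\frac{n}{|S|}\cdot\frac{\mathsf{lp}(S)}{|S|}.$$

**Overview and intuition.** Consider events $a=(u,s)\preceq b=(w,t)$ with $u,w\in V$. Call a client $v$ *safe* for $(a,b)$ if

$$R_v\le s+c_{uv}\qquad\text{and}\qquad t-c_{vw}\le D_v. \tag{1}$$

A vehicle that leaves $u$ at time $s$ and reaches $w$ by time $t$ can pass a safe client only within that client's window.

A *block* is a tuple $(a,b,Q,H)$, where $Q$ is a $u$-$w$ walk of length at most $t-s$, and $H$ is a nonempty set of clients on $Q$ that are safe for $(a,b)$. We say that the block *serves* $H$.

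A *plan* $\Pi$ consists of blocks $(a_j,b_j,Q_j,H_j)$ for $j=1,\dots,p$, and sets of anchors $Z_1,\dots,Z_{p-1}$, such that:

- $\sigma\prec a_1$ and $b_p\prec\tau$;
- for each $j<p$, we have $|Z_j|=|H_j|$, and $b_j\prec z\prec a_{j+1}$ for all $z\in Z_j$.

We call the members of $Z_j$ the *pins* of block $j$. Define $\mathsf{size}(\Pi)=\sum_j|H_j|$, which counts clients with repetition. If $Q_j$ runs from $u_j$ to $w_j$, the length of the plan is

$$c(\Pi):=c_{ru_1}+\sum_{j\le p}c(Q_j)+\sum_{j<p}\ \max_{(v,\theta)\in Z_j}\big(c_{w_jv}+c_{vu_{j+1}}\big)+c_{w_pr'}.$$

Let $\mathsf{cost}(\Pi)=F+\lambda c(\Pi)$. The sets $Z_j$ are disjoint because $\prec$ is a strict order. Hence

$$p\le 2n+1\qquad\text{and}\qquad\mathsf{size}(\Pi)\le3n. \tag{2}$$

Our structural lemma says that every route contains a large plan. Its proof is deferred to the end of this section.

▶ **Lemma 3.2.** *For every route $P$, there is a plan $\Pi$ that serves only clients of $P$ and satisfies $\mathsf{size}(\Pi)\ge|P|/44$ and $c(\Pi)\le c(P)$.*

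The reason is a dichotomy. On a stretch of $P$, a client is either safe, or one of its anchors lies close to the trajectory of the vehicle and can be used as a pin. At a suitable scale, which varies along $P$, there are many clients of both kinds.

A dynamic program finds a plan of nearly optimal cost per unit of size. Such a plan may serve the same few clients over and over. So we compute many plans, and retire a client once it has been served $2n$ times.

Suppose that $S=V$. When half of the clients have retired, the plans have total size $\Omega(n^2)$. Pins are as numerous as served clients, except in final blocks, and there are only $2n$ anchors. So most of the size lies in blocks that are final or share a pin with $\Omega(n)$ other blocks.

At such a pin, the vehicle continues along one of the $\Omega(n)$ plans, chosen at random. Any given block then has probability $O(1/n)$ of being used later, whatever happened before. Each client lies in $O(n)$ blocks, so it is repeated only $O(1)$ times in expectation.

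---

**Algorithm 1** Efficient route

**A1** Set $U\leftarrow V$, and start with an empty list of plans. The *load* of a client is the number of blocks in the list that serve it, counted with repetition.

**A2** While $U\ne\emptyset$, do the following.

- **A2.1** Append the output of Plan$(U)$ to the list.
- **A2.2** Retire from $U$ every client whose load is at least $2n$.
- **A2.3** Run Splice on the current list, and record the resulting route.

**A3** Return the recorded route $P$ that minimizes $\mathsf{cost}(P)/|P|$.

**Subroutine Plan$(U)$.**

**P1** Let $X$ consist of the events $(u,\theta+c_{vu}+\delta)$ and $(u,\theta-c_{uv}-\delta)$, where $u\in V$, $\delta\in\{0,1\}$, and $(v,\theta)$ is an anchor, $\sigma$, or $\tau$.

**P2** Consider all $a=(u,s)\preceq b=(w,t)$ in $X$, and all $L\in\{0,1,2,4,\dots\}$ with $c_{uw}\le L\le 2B$. Run $\mathcal A$ from $u$ to $w$ with bound $\min\{L,t-s\}$, taking $N$ to be the clients of $U$ that are safe for $(a,b)$. If the resulting walk $Q$ visits $g$ clients of $N$, then for each $h=1,\dots,g$, store a block $(a,b,Q,H)$ that serves $h$ of them.

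**P3** Among the plans made of stored blocks, return one that minimizes $\mathsf{cost}/\mathsf{size}$.

**Subroutine Splice$(\Pi_1,\dots,\Pi_m)$.**

**S1** Let $M=\sum_i\mathsf{size}(\Pi_i)$ and $d=M/(4n)$. Assign the final block of each plan to $\tau$. While some anchor is a pin of at least $d$ unassigned blocks, call it a *hub* and assign all those blocks to it. Delete the blocks that remain unassigned.

**S2** Build a directed multigraph $G$ on $\sigma$, $\tau$, and the hubs. Each plan contributes a $\sigma$-$\tau$ path with one arc for each of its surviving blocks, in order. The head of that arc is the event to which the block is assigned.

**S3** Consider the random walk from $\sigma$ that always takes a uniformly random outgoing arc. Derandomize it as in the proof of Lemma 3.4, and return the route that serves the blocks on the resulting path.

---

**Analysis.** We analyze the two subroutines and then combine their guarantees.

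▶ **Lemma 3.3.** *For nonempty $U$, Plan$(U)$ runs in polynomial time and returns a plan $\Pi$ that serves only clients of $U$. For every route $P\subseteq U$,*

$$\frac{\mathsf{cost}(\Pi)}{\mathsf{size}(\Pi)}\le88\alpha\cdot\frac{\mathsf{cost}(P)}{|P|}.$$

**Proof.** Take the plan that Lemma 3.2 gives for $P$. We first move the end-points of its blocks into $X$.

For $a_j=(u,s)$, decrease $s$ to the least integer for which both of the following hold:

- $s\ge R_v-c_{uv}$ for all $v\in H_j$;
- $z\prec(u,s)$ for all $z\in Z_{j-1}$, where $Z_0=\{\sigma\}$.

For $z=(v,\theta)$, the least $s$ with $z\prec(u,s)$ is $\theta+c_{vu}$ or $\theta+c_{vu}+1$. So the new $a_j$ lies in $X$.

Similarly, for $b_j=(w,t)$, increase $t$ as far as possible subject to $t\le D_v+c_{vw}$ for all $v\in H_j$, and $(w,t)\prec z$ for all $z\in Z_j$, where $Z_p=\{\tau\}$. The new $b_j$ lies in $X$. We still have a plan, of the same size and length.

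Let $L$ be the least member of $\{0,1,2,4,\dots\}$ that is at least $c(Q_j)$. Then $L\le2c(Q_j)\le 2B$. The walk $Q_j$ is feasible for the call to $\mathcal A$ with parameters $(a_j,b_j,L)$. Hence step P2 stores a block with these end-points that has length at most $2c(Q_j)$ and serves exactly $\lceil|H_j|/\alpha\rceil\le|H_j|$ clients. Substitute this block for block $j$, and discard surplus pins. Doing so for all $j$ gives a plan of stored blocks with size at least $|P|/(44\alpha)$ and cost at most $2\,\mathsf{cost}(P)$.

It remains to implement P3. There are polynomially many stored blocks. Draw an arc from $(a,b,Q,H)$ to $(a',b',Q',H')$ if at least $|H|$ anchors $z$ satisfy $b\prec z\prec a'$. The best pins for this arc are the $|H|$ such anchors with the shortest detours. The resulting digraph is acyclic, and length and size are additive along its paths. For each size up to $3n$, a dynamic program therefore finds a shortest plan of that size, if one exists. By (2), this covers all plans. ◀

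▶ **Lemma 3.4.** *Suppose that every client has load at most $4n$ in $\Pi_1,\dots,\Pi_m$, and that $M\ge nk$ for some $1\le k\le n$. Then Splice returns, in polynomial time, a route $P$ with*

$$\frac{\mathsf{cost}(P)}{|P|}\le\frac{66n}{k}\cdot\frac{\sum_i\mathsf{cost}(\Pi_i)}{M}.$$

**Proof.** *Deleted blocks.* At the end of S1, each anchor is a pin of fewer than $d$ deleted blocks. A deleted block has as many pins as it serves clients. So the deleted blocks have total size at most $2nd=M/2$.

*Feasibility.* Consider an arc from $z$ to $z'$ whose block is $(a,b,Q,H)$. By transitivity, $z\prec a\preceq b\prec z'$. So $G$ is acyclic. Moreover, a vehicle at event $z$ can serve $H$ and reach event $z'$ on time. Define the length of the arc as the length of this trip.

Every $\sigma$-$\tau$ path in $G$ thus gives a feasible schedule. Keeping one visit to each served client and shortcutting the rest gives a route that is no longer than the path. By the triangle inequality, the path contributed by $\Pi_i$ has length at most $c(\Pi_i)$.

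*Marginals.* The event $\sigma$ has out-degree $m$. Each hub $z$ has equal in-degree and out-degree, which we denote by $\deg(z)\ge d$. By induction in topological order, the random walk uses each arc with probability exactly $1/m$, and visits hub $z$ with probability $\deg(z)/m$. Let $\Gamma$ be $F$ plus $\lambda$ times the length of the random path. Then

$$\mathrm E[\Gamma]\le\frac1m\sum_i\mathsf{cost}(\Pi_i). \tag{3}$$

Let $N_v$ count the arcs on the path whose blocks serve $v$. The surviving blocks have total size at least $M/2$, so $\sum_v\mathrm E[N_v]\ge M/(2m)$.

*Correlations.* Let $e$ and $e'$ be arcs. If the head of $e$ is $\tau$, no arc follows $e$. Otherwise its head is a hub $z$, and the Markov property gives

$$\Pr[e'\text{ is used after }e\mid e\text{ is used}]=\Pr[e'\text{ is used after }z\mid z\text{ is visited}]\le\frac{1/m}{\deg(z)/m}\le\frac1d\le\frac4k.$$

At most $4n$ arcs serve $v$. Counting each pair of such arcs in the order in which the walk uses them, we obtain

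$$\mathrm E[N_v^2]\le\Big(1+2\cdot4n\cdot\frac4k\Big)\mathrm E[N_v]\le\frac{33n}{k}\,\mathrm E[N_v].$$

By Cauchy–Schwarz, $\Pr[N_v>0]\ge\frac{k}{33n}\mathrm E[N_v]$. So the number $Y$ of *distinct* clients served satisfies

$$\mathrm E[Y]\ge\frac{kM}{66nm}. \tag{4}$$

*Derandomization.* Let $\kappa=\mathrm E[\Gamma]/\mathrm E[Y]$, so that $\mathrm E[\kappa Y-\Gamma]=0$. A backward pass through $G$ computes, for each node, the expected remaining length and the probability that each client is served later. So the conditional expectation of $\kappa Y-\Gamma$ given any prefix of the walk is computable in polynomial time. Choose the arcs one at a time, keeping this expectation nonnegative. The final path has $\Gamma\le\kappa Y$, and $Y\ge1$ because blocks are nonempty. The lemma follows from (3) and (4). ◀

**Proof of Theorem 3.1.** Each iteration of A2 increases the load of some client whose load is below $2n$. So there are at most $2n^2$ iterations. By (2), a plan adds at most $2n+1$ to any load, so no load ever exceeds $4n$.

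Fix $S$ and let $k=|S|$. Let $m$ be the first iteration after which at least $k/2$ clients have retired. At that point, $M\ge 2n\cdot k/2=nk$.

At the start of each iteration $i\le m$, we have $|U\cap S|>k/2$. An optimal solution $x$ for $\mathsf{lp}(S)$ satisfies $\sum_Px_P|P\cap U|\ge|U\cap S|$. By averaging and shortcutting, some route inside $U$ has cost at most $2\,\mathsf{lp}(S)/k$ per client. Lemma 3.3 gives

$$\mathsf{cost}(\Pi_i)\le176\alpha\cdot\frac{\mathsf{lp}(S)}{k}\cdot\mathsf{size}(\Pi_i).$$

Sum this over $i\le m$ and apply Lemma 3.4. The route recorded in iteration $m$ satisfies the claimed bound, with $C=66\cdot176$. ◀

**Proof of Lemma 3.2.** Let $k=|P|$. Let $\sigma=e_0\prec e_1\prec\dots\prec e_k\prec e_{k+1}=\tau$ be the visits of $P$, where $e_i=(v_i,t_i)$.

*Radii.* For $1\le i\le k$, let $\rho_i$ be the least integer $\rho\ge1$ such that

$$e_{i-\rho}\prec(v_i,R_{v_i})\qquad\text{or}\qquad(v_i,D_{v_i})\prec e_{i+\rho}.$$

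All anchors lie between $\sigma$ and $\tau$, so $\rho_i\le\min\{i,k+1-i\}$. Let $z_i$ be an anchor of $v_i$ that witnesses this condition. Since $(v_i,R_{v_i})\preceq e_i\preceq(v_i,D_{v_i})$, in both cases we have

$$e_{i-\rho_i}\prec z_i\prec e_{i+\rho_i}. \tag{5}$$

The minimality of $\rho_i$ gives the other half of the dichotomy:

$$\text{if }1\le x\le i\le y\le k\text{ and }y-x<\rho_i,\text{ then }v_i\text{ is safe for }(e_x,e_y). \tag{6}$$

To see this, suppose that $t_x+c_{v_xv_i}<R_{v_i}$. Then $x\neq i$ and $e_x\prec(v_i,R_{v_i})$, so $\rho_i\le i-x$, a contradiction. Likewise, $D_{v_i}+c_{v_iv_y}<t_y$ would give $y\ne i$ and $\rho_i\le y-i$. So both inequalities in (1) hold.

*Segments.* We partition $\{1,\dots,k\}$ into intervals, called *segments*, from left to right. If the next segment starts at $x$, its length is the least $\ell\ge1$ such that at least $\ell/2$ of the indices $x,\dots,x+\ell-1$ have radius at most $\ell$. The value $\ell=k+1-x$ qualifies, so this is well defined. A segment of length $\ell$ has two properties:

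(i) at least $\ell/2$ of its indices have radius at most $\ell$;

(ii) at least $\ell/2$ of its indices have radius at least $\ell$.

Property (i) holds by definition, and (ii) is trivial for $\ell=1$. For $\ell\ge2$, the value $\ell-1$ did not qualify. So more than $(\ell-1)/2$ of the first $\ell-1$ indices have radius at least $\ell$, which gives (ii).

By (ii) and (6), a segment $[x,y]$ of length $\ell$ yields a block from $e_x$ to $e_y$ that follows $P$ and serves $\lceil\ell/2\rceil$ clients.

*Choosing the blocks.* We scan the segments, starting with the first. Let $[x,y]$ be the current segment and $\ell$ its length. Apply the first of the following rules that fits.

1. If a segment of length at least $2\ell$ starts in $(y,y+9\ell]$, discard the current segment and move to that one.
2. If no segment starts after $y+9\ell$, use the current segment as the final block and stop.
3. Use the current segment as a block, and move to the first segment that starts after $y+9\ell$.

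The scan always ends with rule 2.

We must supply pins when rule 3 applies. Consider the segments that meet $\{y+4\ell+1,\dots,y+5\ell\}$. Rule 1 did not apply, so each has length less than $2\ell$, and all of them lie in $(y+2\ell,y+7\ell)$. Their total length is at least $\ell$. By (i), they contain $\lceil\ell/2\rceil$ indices $i$ with $\rho_i<2\ell$. For these indices, (5) gives $e_y\prec z_i\prec e_{y+9\ell}$. The anchors $z_i$ are distinct, and the next block starts after index $y+9\ell$. So they are valid pins.

The client of each pin lies on $P$ between the two blocks that the pin separates. Hence the triangle inequality gives $c(\Pi)\le c(P)$.

*Size.* Rule 1 advances the starting index $x$ by at most $10\ell$. Rules 2 and 3 advance it by at most $12\ell$, where stopping counts as advancing to $k+1$. Lengths at least double under rule 1. So the segments discarded between a block of length $\ell$ and the preceding block (or the start of the scan) have total length less than $\ell$. This block therefore accounts for an advance of at most $10\ell+12\ell=22\ell$, and it serves at least $\ell/2$ clients. Thus $k\le44\,\mathsf{size}(\Pi)$. ◀

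▶ Remark 3.5. Symmetry of $c$ is never used. In particular, a service time at client $u$ can be added to $c_{uv}$ for all $v\ne u$. With an algorithm $\mathcal A$ for asymmetric metrics, our results for fleet size and for OTW therefore hold with service times.

## 4 Extensions

We add rewards to Theorem 3.1, and then derive Theorems 1.1 and 1.2.

### 4.1 Orienteering with time windows and deadline TSP

Let $\beta=4C\alpha$.

▶ **Lemma 4.1.** *Given rational rewards $\pi\ge0$ with $\pi(V)>0$, we can find in polynomial time a route $P$ with $\pi(P)>0$ such that, for every $S\subseteq V$ with $\pi(S)\ge\pi(V)/n$,*

$$\frac{\mathsf{cost}(P)}{\pi(P)}\le\beta\cdot\frac{\pi(V)\,\mathsf{lp}(S)}{\pi(S)^2}.$$

**Proof.** Let $\eta=\pi(V)/(2n^2)$. Replace each client $v$ by $\lfloor\pi_v/\eta\rfloor$ co-located copies with the same window. The new instance has at most $\pi(V)/\eta=2n^2$ clients.

Let $S'$ be the set of copies of clients in $S$. Then $|S'|\ge\pi(S)/\eta-n\ge\pi(S)/(2\eta)$. Also $\mathsf{lp}(S')\le\mathsf{lp}(S)$, since one visit can serve all copies of a client.

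Run Algorithm 1 on the new instance to obtain a route $P'$. It gives a route $P$ in the original instance with no greater cost and with $\pi(P)\ge\eta|P'|$. Substituting these bounds into Theorem 3.1 proves the claim. ◀

**Proof of Theorem 1.2.** Delete the clients that cannot be served, which only decreases the total reward. We may assume that $\mathsf{opt}>0$. Take $F=1$ and $\lambda=0$, and let $S$ be the client set of an optimal route. Then $\mathsf{lp}(S)\le1$ and $\pi(S)=\mathsf{opt}\ge\pi(V)/n$. Lemma 4.1 gives $\pi(P)\ge\mathsf{opt}^2/(\beta W)$. ◀

### 4.2 Fractional and integral covers

Taking $S=V$ in Lemma 4.1 gives, for any rewards with $\pi(V)>0$, a route with $\pi(P)>0$ and

$$\mathsf{cost}(P)\le\beta\,\mathsf{lp}(V)\cdot\frac{\pi(P)}{\pi(V)}. \tag{7}$$

This route need not be close to the best route for $\pi$. It is only comparable to an average route of an optimal fractional cover, and that suffices.

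▶ **Lemma 4.2.** *For any integer $K\ge1$, we can find, in time polynomial in $K$ and the input size, a list of routes that serves every client at least $K$ times and has total cost at most $2\beta(K+\ln n)\,\mathsf{lp}(V)$.*

**Proof.** Let $k_v$ count the routes chosen so far that serve $v$. Set $\pi_v=2^{-k_v}$ if $k_v<K$, and $\pi_v=0$ otherwise. While $\Phi:=\pi(V)$ is positive, add a route that satisfies (7). There are at most $nK$ iterations.

An iteration decreases $\Phi$ to some $\Phi'\le\Phi-\pi(P)/2$. If $\Phi'>0$, then by (7) its cost is at most

$$2\beta\,\mathsf{lp}(V)\cdot\frac{\Phi-\Phi'}{\Phi}\le2\beta\,\mathsf{lp}(V)\ln\frac{\Phi}{\Phi'}.$$

Initially $\Phi=n$, and before the last iteration $\Phi\ge2^{-(K-1)}$. The last iteration costs at most $\beta\,\mathsf{lp}(V)$. So the total cost is at most $\beta\,\mathsf{lp}(V)\big(1+2\ln n+2(K-1)\ln2\big)$, which is within the claimed bound. ◀

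**Proof of Theorem 1.1 without capacities.** For (a), take $K=\lceil\ln n\rceil$ and give each route in the list weight $1/K$. The cost is at most $4\beta\,\mathsf{lp}(V)$. For (b), take $K=1$.

For (c), start from the given rewards. Repeatedly add a route that satisfies (7), and set the rewards of its clients to zero. Stop when at most an $\epsilon$-fraction of the reward remains. The same telescoping sum bounds the total cost by $\beta(1+\ln\frac1\epsilon)\,\mathsf{lp}(V)$. ◀

▶ Remark 4.3. If one vehicle can serve all clients, then normalizing the solution in part (a) for fleet size gives an explicit distribution over routes that serves *each* client with probability at least $1/(4\beta)$.

### 4.3 Capacities

Now each client has an unsplittable demand $q_v\in[0,1]$, and a route may carry total demand at most $1$. The value $\mathsf{LP}^*$ refers to the LP over such routes, so $\mathsf{lp}(V)\le\mathsf{LP}^*$.

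Let $f_v$ be the cost of the route that serves only $v$. We have $f_v\le\mathsf{cost}(P)$ whenever $v\in P$. So an optimal solution $x$ to the capacitated LP satisfies

$$\sum_vq_vf_v\le\sum_Px_P\sum_{v\in P}q_vf_v\le\mathsf{LP}^*. \tag{8}$$

The following is the usual tour-partitioning bound [1, 14]. We include the proof to check that it respects the windows.

▷ Claim 4.4. Any route $P$ can be partitioned in polynomial time into routes that obey the capacity and have total cost at most $\mathsf{cost}(P)+2\sum_{v\in P}q_vf_v$.

Proof. Lay out the demands, in route order, as consecutive half-open intervals on a line. Choose $\xi\in[0,1)$ uniformly, and mark each client whose interval meets $\xi+\mathbb Z$. Client $v$ is marked with probability $q_v$.

Give each marked client its own route, and do the same for each maximal run of unmarked clients. Every new route has demand at most $1$. It is a subsequence of $P$, so it obeys the windows.

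By the triangle inequality, marking $v$ adds at most two vehicles and $2(c_{rv}+c_{vr'})$ travel time. So it adds at most $2f_v$ to the cost, and the bound holds in expectation. There are only $O(n)$ distinct outcomes, and we take the best. ◁

**Finishing the proof of Theorem 1.1.** Compute the solutions of Section 4.2, ignoring the capacity. Delete surplus visits so that no client is covered to an extent greater than $1$. In the fractional case, this splits the weight of at most one route per client. Then apply Claim 4.4 to every route. By (8), the total cost increases by at most $2\,\mathsf{LP}^*$. ◀
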